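# THE GENERALIZED CURVELET FRAME. A DIRECT PROOF OF TIGHTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tight frame theorem for Blanco-Silva's generalized curvelets is proved by a single chain of equalities, without passing through a continuous or semi-discrete transform. The theorem is false as printed: a scale-dependent factor is missing, and the angular widths and translation steps need adjustment. We prove the corrected statement for all the original windows and aspect-ratio weights, and show that none of the three corrections can be dropped in general. The continuous and semi-discrete identities and the three reconstruction formulas are also proved. The method is the classical one of painless expansions. It shortens the original proof, but is not simpler than the best known form of that method.

## 1. THE CURVELET TRANSFORMS

Candès and Donoho [2, 3] build curvelets from a radial and an angular frequency window, tied together by parabolic scaling. Blanco-Silva [1] lets a general weight $\tau$ govern the angular width, and uses all scales, so that no separate low-frequency function is needed. The main result of that paper, [1, Theorem 1.2], asserts that a discrete family of these curvelets is a tight frame for $L_2(\mathbb R^2)$ with bound 1. Its proof first establishes a semi-discrete identity. It then expresses each term through a convolution operator, which is discretized by a sampling lemma.

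These intermediate steps can be omitted. In the logarithm of the radius, the conditions on the two windows become the same condition. The Fourier transforms of the curvelets are then orthonormal exponentials multiplied by functions whose squares add up to one, and the theorem follows at once. The only results used are Plancherel's theorem, Tonelli's theorem, and this form of Parseval's theorem:

> **(P)** For $h>0$, the functions $h\,e^{-2\pi i h z\cdot\xi}$, $z\in\mathbb Z^2$, are an orthonormal basis of $L_2(Q)$ for every axis-parallel square $Q$ of side $1/h$.

This mechanism is due to Daubechies, Grossmann and Meyer [5], and it underlies the curvelet frames of [2] and [6]. The closest earlier proof, and the shortest we know, is Schäfer's proof for $\alpha$-curvelets [9, Lemma 2.2]. We have not found an argument simpler than that one. The contribution here is the correct statement for the system of [1], and its direct reduction to that argument.

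The definitions are in §1.1, and the continuous identity is in §1.2. The main theorem is proved in §1.3, which depends only on §1.1. The corrections are justified in §1.4, and Section 2 deals with reconstruction. The results of [1, §2] on smoothness and approximation spaces are not treated.

### 1.1. Windows and Curvelets.

Identify $\mathbb R^2$ with $\mathbb C$, take $\arg$ in $[-\pi,\pi)$, and set $\widehat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}\,dx$. Norms and inner products are those of $L_2(\mathbb R^2)$.

Fix $\alpha_0>1$ and a Borel function $\tau\colon(0,\infty)\to(0,\pi/4)$. Fix also real continuous windows $W$ and $V$, supported in $[1/\alpha_0,\alpha_0]$ and $[-1,1]$ respectively, with
$$\int_0^\infty W(r)^2\,\frac{dr}{r}=\int_{\mathbb R}V(t)^2\,dt=1 .$$
The further assumptions of [1], namely smoothness of the windows and the monotonicity and limits of $\tau$, will not be needed.

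**Definition.** The curvelet of scale $\alpha>0$, location $\beta\in\mathbb R^2$, direction $\theta\in\mathbb S^1$ and width $0<\lambda<\pi/4$ is given by
$$\widehat{\gamma^{\lambda}_{\alpha\beta\theta}}(\xi)=(\alpha\lambda)^{-1/2}\,W\Big(\frac{|\xi|}{\alpha}\Big)\,V\Big(\frac{\arg(\xi\bar\theta)}{\lambda}\Big)\,e^{-2\pi i\beta\cdot\xi}.\tag{1}$$
We write $\gamma_{\alpha\beta\theta}$ when $\lambda=\tau(\alpha)$. The opposite sign in the exponent, used in [1], only relabels $\beta$ as $-\beta$.

Put $U(t)=(\log\alpha_0)^{1/2}\,W(\alpha_0^t)$. Like $V$, this function is supported in $[-1,1]$ and its square has integral 1.

The windows are *admissible* in the sense of [1] if $W(\rho)^2+W(\alpha_0\rho)^2$ is constant on $[1/\alpha_0,1]$ and $V(t)^2+V(t-1)^2$ is constant on $[0,1]$. With $\rho=\alpha_0^{t-1}$, the two conditions read
$$u(t)^2+u(t-1)^2=1\qquad(0\le t\le1;\ u=U,V).\tag{2}$$
The constant is 1 because the left side has integral $\int_{\mathbb R}u^2=1$ over $[0,1]$.

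### 1.2. The Continuous Transform.

**Proposition 1.1.** *Let $\sigma$ be arc length on $\mathbb S^1$. For all $f\in L_2(\mathbb R^2)$, whether or not the windows are admissible,*
$$\int_0^\infty\!\int_{\mathbb S^1}\int_{\mathbb R^2}|\langle f,\gamma_{\alpha\beta\theta}\rangle|^2\,d\beta\,d\sigma(\theta)\,d\alpha=\|f\|^2.\tag{3}$$

*Proof.* The function $\beta\mapsto\langle f,\gamma_{\alpha\beta\theta}\rangle$ is the inverse Fourier transform of $\widehat f\,\widehat\gamma_{\alpha0\theta}\in L_1\cap L_2$. The inner integral is therefore $\int|\widehat f|^2\,\widehat\gamma_{\alpha0\theta}^{\,2}\,d\xi$. Tonelli's theorem gives (3), since for $\xi\neq0$
$$\int_0^\infty\!\int_{\mathbb S^1}\widehat\gamma_{\alpha0\theta}(\xi)^2\,d\sigma(\theta)\,d\alpha=\int_0^\infty W\Big(\frac{|\xi|}{\alpha}\Big)^2\frac{d\alpha}{\alpha}=1.\qquad\square$$

### 1.3. The Discrete Transform.

For $n\in\mathbb Z$ and $1\le k\le\eta_n$, set
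$$\eta_n=\Big\lceil\frac{2\pi}{\tau(\alpha_0^n)}\Big\rceil\ge9,\qquad \tau_n=\frac{2\pi}{\eta_n},\qquad\theta_{nk}=e^{ik\tau_n},\qquad w_n=\alpha_0^n\,\tau_n\log\alpha_0,$$
and let $\Phi_{n\beta k}=\gamma^{\tau_n}_{\alpha_0^n,\beta,\theta_{nk}}$.

**Theorem 1.1.** *Suppose that the windows are admissible and that $0<h_n\le\frac12\alpha_0^{-n-1}$ for all $n$. Then the functions*
$$\phi_{nzk}=h_n\,w_n^{1/2}\,\Phi_{n,h_nz,k}\qquad(n\in\mathbb Z,\ z\in\mathbb Z^2,\ 1\le k\le\eta_n)$$
*form a tight frame with bound 1. That is, for all $f\in L_2(\mathbb R^2)$,*
$$\sum_{n,k,z}|\langle f,\phi_{nzk}\rangle|^2=\|f\|^2.\tag{4}$$

*Proof.* By (1), $\widehat\phi_{nzk}=m_{nk}\,e_{nz}$, where
$$m_{nk}(\xi)=U\big(\log_{\alpha_0}|\xi|-n\big)\,V\big(\arg(\xi\bar\theta_{nk})/\tau_n\big),\qquad e_{nz}(\xi)=h_n\,e^{-2\pi ih_nz\cdot\xi}.$$
Fix $\xi\ne0$ and $n$, and write $\arg\xi=(j+t)\tau_n$ with $j\in\mathbb Z$ and $0\le t<1$. The factor $V$ vanishes unless $k\equiv j$ or $j+1\pmod{\eta_n}$, when it equals $V(t)$ or $V(t-1)$. By (2), its squares add up to 1 over $k$. Splitting $\log_{\alpha_0}|\xi|$ into its integer and fractional parts shows in the same way that the squares of the factor $U$ add up to 1 over $n$. Hence
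$$\sum_{n,k}m_{nk}(\xi)^2=1.\tag{5}$$
Each $m_{nk}$ vanishes outside the disc $|\xi|\le\alpha_0^{n+1}$, which lies in a square of side $1/h_n$. Plancherel's theorem, (P), and (5) with Tonelli's theorem now give
$$\sum_{n,k,z}|\langle f,\phi_{nzk}\rangle|^2=\sum_{n,k}\sum_z|\langle\widehat f\,m_{nk},e_{nz}\rangle|^2=\sum_{n,k}\int|\widehat f|^2m_{nk}^2=\|\widehat f\|^2=\|f\|^2.\qquad\square$$

**Corollary 1.1.1** (Semi-discrete transform). *For admissible windows and all $f\in L_2(\mathbb R^2)$,*
$$\sum_{n,k}w_n\int_{\mathbb R^2}|\langle f,\Phi_{n\beta k}\rangle|^2\,d\beta=\|f\|^2.\tag{6}$$

*Proof.* The function $\beta\mapsto w_n^{1/2}\langle f,\Phi_{n\beta k}\rangle$ is the inverse Fourier transform of $\widehat f\,m_{nk}$. Apply Plancherel's theorem and (5). $\square$

*Remark* 1.1. Theorem 1.1 covers every $\alpha_0$, $W$, $V$, $\tau$ and $f$ allowed in [1]. With $h_n=\frac12\alpha_0^{-n-1}$, it differs from the printed statement in three respects.

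(i) The factor $h_n$ in $\phi_{nzk}$ is absent from [1].

(ii) The width of $\Phi_{n\beta k}$ is $\tau_n$. The definition in [1] has $\tau(\alpha_0^n)$, although the proof there relies on an identity for the width $\tau_n$.

(iii) The step in [1] is $\pi\alpha_0^{-n-1}=2\pi h_n$. This is what our step becomes when the Fourier kernel is $e^{-ix\cdot\xi}$, but the curvelets of [1] are defined with $2\pi$ in the exponent.

### 1.4. Necessity of the Corrections.

This subsection serves only to show that the changes in Remark 1.1 are forced. Take admissible windows, weights $c_n>0$, arbitrary steps $h_n>0$ and widths $0<\lambda_n<\pi/4$, and consider
$$\psi_{nzk}=c_n\,w_n^{1/2}\,\gamma^{\lambda_n}_{\alpha_0^n,\,h_nz,\,\theta_{nk}}.$$
The family printed in [1] has $c_n=1$, $h_n=\pi\alpha_0^{-n-1}$ and $\lambda_n=\tau(\alpha_0^n)$.

The next result is an elementary case of the Calderón condition for systems of translates; see [7] for the general theory.

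**Proposition 1.2.** *If $\{\psi_{nzk}\}$ is a tight frame with bound 1, then*
$$G(\xi):=\sum_{n,k}h_n^{-2}\,\widehat\psi_{n0k}(\xi)^2=1\qquad(\xi\ne0),\tag{7}$$
*and $c_n=h_n$ for all $n$. In particular, the printed family is never a tight frame with bound 1.*

*Proof.* Near a point $\xi_0\ne0$ only finitely many scales contribute to $G$, so $G$ is continuous there. A sufficiently small disc $D$ centered at $\xi_0$ lies in a square of side $1/h_n$ for each of these scales. Take $\widehat f=\mathbf 1_D$. Then (P) gives
$$|D|=\sum_{n,k,z}|\langle f,\psi_{nzk}\rangle|^2=\int_DG.$$
Shrinking $D$ proves (7).

Next, $U(\pm1)=0$, and so $U(0)^2=1$ by (2). On the circle $|\xi|=\alpha_0^n$, identity (7) therefore becomes
$$\frac{c_n^2}{h_n^2}\,\frac{\tau_n}{\lambda_n}\sum_{k=1}^{\eta_n}V\big(\arg(\xi\bar\theta_{nk})/\lambda_n\big)^2=1.\tag{8}$$
The mean of the sum over this circle is $\eta_n\lambda_n/2\pi=\lambda_n/\tau_n$. Hence $c_n=h_n$. $\square$

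One example accounts for the other two corrections. Choose a smooth function $\nu$ that vanishes on $(-\infty,\frac14]$, increases strictly on $[\frac14,\frac34]$, and satisfies $\nu(t)+\nu(1-t)=1$. Let $\alpha_0=2$, and take the Meyer-type windows
$$U(t)=V(t)=\cos\big(\tfrac\pi2\,\nu(|t|)\big).$$
They are smooth and admissible. They are positive for $|t|<\frac34$ and zero elsewhere.

*Remark* 1.2 (Widths). With these windows, let $\lambda_n=\tau(\alpha_0^n)$. Then $\tau_n/\lambda_n>(\eta_n-1)/\eta_n>\frac34$, so at $\xi=(\alpha_0^n,0)$ the sum in (8) reduces to $V(0)^2=1$. Since $c_n=h_n$, identity (8) forces $\lambda_n=\tau_n$. Thus no choice of weights and steps gives a tight frame with bound 1 unless every $2\pi/\tau(\alpha_0^n)$ is an integer.

*Remark* 1.3 (Steps). With the same windows, take $\lambda_n=\tau_n$ and $c_n=h_n$, but keep $h_n=\pi2^{-n-1}$. Let $\widehat f(\xi)=e^{-|\xi|^2}$ and $F_{nk}=\widehat f\,m_{nk}\ge0$. Applying (P) to the periodization $\sum_{j\in\mathbb Z^2}F_{nk}(\cdot+j/h_n)$ gives
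$$\sum_{n,k,z}|\langle f,\psi_{nzk}\rangle|^2=\sum_{n,k}\sum_{j\in\mathbb Z^2}\int_{\mathbb R^2}F_{nk}(\xi)\,F_{nk}(\xi+j/h_n)\,d\xi .$$
All terms are nonnegative, and those with $j=0$ add up to $\|f\|^2$ by (5). For $n=0$, $k=\eta_0$ and $j=(1,0)$, the continuous integrand is positive at $\xi=(1,0)$, because $1+2/\pi<2^{3/4}$. The sum thus exceeds $\|f\|^2$.

## 2. APPROXIMATION BY TRUNCATED EXPANSIONS

Each of (3), (4) and (6) has the form
$$\int_\Omega|\langle f,\psi_\omega\rangle|^2\,d\mu(\omega)=\|f\|^2\qquad\text{for all }f\in L_2(\mathbb R^2).\tag{9}$$
A single standard Hilbert space estimate therefore inverts all three transforms. For wavelets it appears in Daubechies [4, §2.4]. A general joint treatment of continuous and discrete systems is given by Jakobsen and Lemvig [8].

**Lemma 2.1.** *Assume (9). For each $f\in L_2(\mathbb R^2)$ and each measurable $E\subset\Omega$, the weak integral $f_E=\int_E\langle f,\psi_\omega\rangle\psi_\omega\,d\mu$ exists, and*
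$$\|f-f_E\|^2\le\int_{\Omega\setminus E}|\langle f,\psi_\omega\rangle|^2\,d\mu.\tag{10}$$

*Proof.* Put $s=\int_E|\langle f,\psi_\omega\rangle|^2\,d\mu$. By the Cauchy–Schwarz inequality and (9), every $g\in L_2(\mathbb R^2)$ satisfies
$$\int_E|\langle f,\psi_\omega\rangle\langle\psi_\omega,g\rangle|\,d\mu\le s^{1/2}\|g\|.$$
The Riesz representation theorem gives a unique $f_E$ with $\langle f_E,g\rangle=\int_E\langle f,\psi_\omega\rangle\langle\psi_\omega,g\rangle\,d\mu$ for all $g$, and $\|f_E\|^2\le s$. Since $\langle f_E,f\rangle=s$,
$$\|f-f_E\|^2=\|f\|^2-2s+\|f_E\|^2\le\|f\|^2-s.\qquad\square$$

If $\int_E\|\psi_\omega\|^2\,d\mu<\infty$, Fubini's theorem identifies $f_E$ with the ordinary sum or integral in each of our three cases. By (1), $\|\gamma^\lambda_{\alpha\beta\theta}\|^2=\alpha\int_0^\infty rW(r)^2\,dr$. The condition therefore holds whenever scale and location are confined to compact sets.

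**Theorem 2.1** (Resolutions of the identity). *Under the assumptions of §1.1 on $W$, $V$ and $\tau$, with or without admissibility, every $f\in L_2(\mathbb R^2)$ satisfies*
$$f=\int_0^\infty\!\int_{\mathbb S^1}\int_{\mathbb R^2}\langle f,\gamma_{\alpha\beta\theta}\rangle\,\gamma_{\alpha\beta\theta}\,d\beta\,d\sigma(\theta)\,d\alpha .$$
*Under the hypotheses of Theorem 1.1, also*
$$f=\sum_{n,k}w_n\int_{\mathbb R^2}\langle f,\Phi_{n\beta k}\rangle\,\Phi_{n\beta k}\,d\beta=\sum_{n,k,z}\langle f,\phi_{nzk}\rangle\,\phi_{nzk}.$$
*The expansions hold weakly, and converge in $L_2$ norm along every increasing sequence of measurable sets that exhausts the parameter space. In particular, the last series converges unconditionally.*

*Proof.* Apply Lemma 2.1 to (3), (6) and (4). The choice $E=\Omega$ gives $f=f_\Omega$. Along an exhaustion, the right side of (10) tends to zero by dominated convergence. $\square$

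The first formula is [1, Theorem 1.1]. The other two are the corrected forms of the expansions (25) and (30) of that paper.
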